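# Tuning the Lasso for Prediction Can Be Polynomially Suboptimal in Sup-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The AV$_\infty$ scheme of Chichignoud, Lederer, and Wainwright tunes the Lasso with a near-oracle bound on its sup-norm error. We show that this guarantee does not extend to Cross-Validation, or to any scheme that predicts within a constant factor of the best tuning parameter. We work in Gaussian linear models where the sparsity $s$ and the ratio $n/s$ exceed all powers of $\log p$. For suitable designs, signals, and polylogarithmic $p/s$, the error of AV$_\infty$ is $O(\sqrt{\log(p)/n})$, whereas that of $K$-fold Cross-Validation is $s/\sqrt n$ up to logarithms. Cross-Validation can even omit a variable whose correlation with the response tends to one. Under compatibility, beta-min, and diagonal dominance conditions, we also prove an upper bound that our examples attain up to logarithms.

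## 1. Introduction

The tuning parameter of the Lasso (Tibshirani, 1996) is usually chosen to predict well, and the fitted coefficients are then read one at a time. This practice relies on good prediction going together with small sup-norm error.

Chichignoud, Lederer, and Wainwright (2016), henceforth CLW, tune directly for the sup-norm. Their AV$_\infty$ scheme matches the oracle bound up to a constant whenever the Lasso has small sup-norm error at tuning parameters that dominate the noise. They observe that no such guarantee is known for Cross-Validation (CV), and they suggest that no single scheme may suit all objectives.

Earlier work leaves both points open. Tuning for prediction is known to be inconsistent for variable selection (Leng et al., 2006; Meinshausen and Bühlmann, 2006; Lyu et al., 2024), and Yang (2005) proves a conflict between selection and prediction. However, small false positives need not harm estimation. Indeed, Chetverikov et al. (2021) obtain nearly optimal prediction, $\ell_2$, and $\ell_1$ rates for CV under eigenvalue conditions. For uncorrelated Gaussian designs in the proportional regime, the parameter with the smallest mean squared error is also the best one for subsequent thresholding (Wang et al., 2020). The sup-norm lower bounds of Chen et al. (2026) address a different issue, namely signals and noise chosen after the design.

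In this paper, we construct Gaussian designs that satisfy the irrepresentable condition of Zhao and Yu (2006) and on which AV$_\infty$ has error $O(\sqrt{\log(p)/n})$. Under the scaling and beta-min conditions of Assumption 1, we prove the following.

- For a fine grid and one sufficiently large coefficient, we determine the order of the CV error in that coefficient. It reaches $s/\sqrt n$, up to logarithms, when $p/s$ is polylogarithmic (Theorem 4).
- If $s\log^4p\le p\le s^{1+c}$ for a small $c>0$, CV can set the largest coefficient to zero (Theorem 5). It can therefore fail as a screening device, one of its standard uses (Bühlmann and van de Geer, 2011, Section 2.5).
- If $p\ge s\log^4p$ and one coefficient is sufficiently large, every tuning parameter on the grid obeys a trade-off between prediction and sup-norm error (Theorem 6).
- For general Gaussian designs with a compatibility condition and diagonal dominance of order $\tilde s$, the CV error is at most $(1+s/\tilde s)/\sqrt n$, up to logarithms (Theorem 8).

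Section 2 states these results, Section 3 works out examples, and Section 4 concludes. Proofs are in the appendices.

*Notation:* We set $\ell:=\log p$, $L:=\log(p/s)$, and $u:=n^{-1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde O$ also hides a fixed power of $\ell$. Constants $c,C$ may change from line to line. "With high probability" means with probability tending to one. The vector of ones is $\mathbf 1$.

## 2. Background and Results

### 2.1 Framework

We observe
$$Y=X\beta^*+\varepsilon. \tag{Model}$$
The $n$ rows of $X$ are independent $N(0,\Sigma)$, where $\Sigma\in\mathbb R^{p\times p}$ is positive definite with unit diagonal. The noise is $N(0,I)$ and independent of $X$; other variances follow by rescaling. The support $S$ of $\beta^*$ has size $s$. The Lasso is
$$\widehat\beta_\lambda:=\arg\min_\beta\big\{\|Y-X\beta\|_2^2/n+\lambda\|\beta\|_1\big\}. \tag{Lasso}$$
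We write $\Delta_\lambda:=\widehat\beta_\lambda-\beta^*$, $\widehat\Sigma:=X^\top X/n$, and $\xi:=X^\top\varepsilon/n$. The prediction loss is $\|\Delta\|_\Sigma^2:=\Delta^\top\Sigma\Delta$.

The following assumption is in force throughout.

**Assumption 1 (Scaling).** We have $n,p\to\infty$ and $p\ge2s$. Both $s$ and $n/s$ eventually exceed every fixed power of $\ell$. For $j\in S$, we have $|\beta^*_j|\ge u\ell^4$. The grid $\Lambda\subset(0,\infty)$ is deterministic and has at most $p$ points. Its minimum is at most $u/\ell$, its maximum is at least $u\ell$, and consecutive points have ratio at most $2$.

We call the grid *fine* if these ratios are also at most $1+1/L$.

For CV, fix $K\ge2$ and split the data into $K$ equal folds. For each fold, compute the Lasso on the remaining data, with $n$ replaced by the training size. The parameter $\lambda_{\rm CV}\in\Lambda$ minimizes the total squared error on the held-out folds. The final estimate $\widehat\beta_{\rm CV}$ is the full-sample Lasso at $\lambda_{\rm CV}$.

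For a constant $\bar C$, AV$_\infty$ returns the Lasso estimate $\widehat\beta_{\rm AV}$ at the smallest $\lambda\in\Lambda$ such that
$$\|\widehat\beta_{\lambda'}-\widehat\beta_{\lambda''}\|_\infty\le\bar C(\lambda'+\lambda'')\quad\text{for all grid points }\lambda',\lambda''\ge\lambda .$$
CLW analyze this rule under their Assumption $\ell_\infty(C)$, which requires $\|\Delta_\lambda\|_\infty\le C\lambda$ on the event $\mathcal T_\lambda:=\{\|\xi\|_\infty\le\lambda/4\}$. Orthogonal designs have $C=3/4$, and CLW recommend $\bar C=3/4$.

### 2.2 Lower Bounds

**Definition 2 (Hub model).** Let $S=\{1,\dots,s\}$, $m:=p-s$, and $\rho\in[1/(4s),1/4]$. Set
$$a:=\Big(\rho,\frac{1/4-\rho}{s-1},\dots,\frac{1/4-\rho}{s-1}\Big)\in\mathbb R^s,\qquad \tau:=\sqrt{1-\|a\|_2^2}.$$
Let $X_S\in\mathbb R^{n\times s}$ and $Z\in\mathbb R^{n\times m}$ be independent standard Gaussian matrices, and define the remaining columns by
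$$X_j:=X_Sa+\tau Z_j,\qquad j\notin S .$$
The non-zero coefficients are positive. We call variable $1$ the *hub*, and say that it is *strong* if $\beta_1^*\ge us\ell^4$.

All correlations between predictors are at most $\rho$. The irrepresentable condition holds with constant $\|a\|_1=1/4$. We first record that this model is easy for AV$_\infty$.

**Proposition 3 (Performance of AV$_\infty$).** *In the hub model, the following hold with high probability.*

1. *For every $\lambda\in\Lambda$ such that $\mathcal T_\lambda$ holds, $\widehat\beta_\lambda$ is supported in $S$ and $\|\Delta_\lambda\|_\infty\le(3/4+o(1))\lambda$. If $s^2\ell=o(n)$, this holds simultaneously for all $\lambda>0$ and all noise vectors satisfying $\mathcal T_\lambda$.*
2. *For any fixed $\bar C>1/2$, we have $\|\widehat\beta_{\rm AV}-\beta^*\|_\infty\lesssim\sqrt{\log(p)/n}$.*

Thus, for the given support, the bound in Assumption $\ell_\infty(C)$ holds with essentially the constant of an orthogonal design. Our main result shows that this does not protect CV.

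**Theorem 4 (Error of Cross-Validation).** *Consider the hub model with a strong hub and a fine grid, and set*
$$\mathcal E:=\rho\,s\,\sqrt{\frac Ln}\,\Big(\frac{sL^{3/2}}p\Big)^{1/(K-1)} .$$
*With high probability,*
$$c\,\mathcal E-\tilde O(u)\ \le\ \beta^*_1-(\widehat\beta_{\rm CV})_1\ \le\ C\,\mathcal E+\tilde O(u),$$
*where the constants depend only on $K$.*

The last factor in $\mathcal E$ arises because the parameter is selected on smaller samples and then reused; see Zhu and Jiang (2026) for this effect in the proportional regime. If $p/s$ is polylogarithmic, then $\mathcal E$ equals $\rho s/\sqrt n$ up to logarithms.

A hub whose coefficient cannot absorb this error is removed from the model.

**Theorem 5 (Omission of the hub).** *For every $\theta\in(0,1)$, there is a $c=c(\theta,K)>0$ with the following property. In the hub model with $\rho=1/4$, suppose that*
$$s\ell^4\le p\le s^{1+c}\qquad\text{and}\qquad\beta_1^*\le s^{1-\theta}/\sqrt n .$$
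*Then $(\widehat\beta_{\rm CV})_1=0$ with high probability.*

The next result concerns all grid points at once. It therefore applies to every calibration scheme, including those that know $\beta^*$.

**Theorem 6 (Prediction versus sup-norm).** *Consider the hub model with a strong hub and $p\ge s\ell^4$. Let $\mathcal P(\lambda):=n\|\Delta_\lambda\|_\Sigma^2/s$. With high probability, $\min_{\lambda\in\Lambda}\mathcal P(\lambda)\lesssim L$ and*
$$1+\sqrt n\,\|\Delta_\lambda\|_\infty\ \ge\ \ell^{-C}\rho\,p\;e^{-0.3\,\mathcal P(\lambda)}\qquad\text{for all }\lambda\in\Lambda .$$

For example, let $\rho=1/4$ and $L=o(\ell)$. Any parameter that predicts within a constant factor of the best one has sup-norm error at least $s^{1-o(1)}/\sqrt n$. Conversely, any parameter with sup-norm error $\tilde O(u)$ has prediction loss at least a constant times $\ell/L$ times the best. Hence no modification of AV$_\infty$ that selects from the grid can keep its guarantee and add a constant-factor oracle inequality for prediction.

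**Remark 7 (Mechanism).** The following description is informal. Take $\rho=1/4$. If an irrelevant variable enters with coefficient $x>0$, the hub coefficient can fall by $x/4$, so the net penalty is $3\lambda x/4$. A negative coefficient instead costs $5\lambda|x|/4$. False positives therefore tend to have positive sign. At the best parameter for prediction, their total mass is of order $s\lambda$. The hub gives up a quarter of this mass, with little change in the fitted values.

### 2.3 Conditions on the Design Matrix for Cross-Validation

We now show that the loss in Theorem 4 is essentially the largest possible in a broad class of designs. Assume that, for a constant $\phi>0$,
$$\sqrt{|J|}\,\|\Delta\|_\Sigma\ge\phi\|\Delta_J\|_1\quad\text{whenever }J\supseteq S\text{ and }\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1 . \tag{Compatibility}$$
This holds if the smallest eigenvalue of $\Sigma$ is bounded below. It also holds in the hub model, as we verify in Appendix B.

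Following CLW, we call $\widehat\Sigma$ diagonally dominant with parameters $(\tilde s,\nu)$ if any $\tilde s$ off-diagonal entries of a row have absolute values summing to at most $\nu$. We allow $1\le\tilde s<p$.

**Theorem 8 (Upper bound for Cross-Validation).** *Assume (Compatibility) and fix $\nu<1$. With high probability,*
$$\|\widehat\beta_{\rm CV}-\beta^*\|_1\lesssim s\,\ell^{5/2}/\sqrt n ,$$
*and, if $\widehat\Sigma$ is diagonally dominant with parameters $(\tilde s,\nu)$,*
$$\|\widehat\beta_{\rm CV}-\beta^*\|_\infty\lesssim\Big(1+\frac s{\tilde s}\Big)\frac{\ell^{5/2}}{\sqrt n}.$$

To compare with Theorem 4, take $\rho=1/(4\tilde s)$ with $\tilde s\le s$ and $\tilde s=o(\sqrt{n/\ell})$. The hub design is then diagonally dominant with parameters $(\tilde s,1/2)$, with high probability. For polylogarithmic $p/s$, the term $s/\tilde s$ is thus attained up to logarithms.

Within this class, the sufficient condition $\tilde s\ge9s$ of CLW already makes CV nearly rate optimal. The polynomial advantage of AV$_\infty$ comes from the greater generality of Assumption $\ell_\infty(C)$.

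## 3. Examples

The following asymptotic examples all use the hub model, so AV$_\infty$ with $\bar C=3/4$ has error $O(\sqrt{\log(p)/n})$ in each.

*A well-conditioned design.* Take $p=2s$, $\rho=1/(4\sqrt s)$, and a strong hub. Since $m\|a\|_2^2\le1/8+o(1)$, the eigenvalues of $\Sigma$ eventually lie in $[1/3,2]$. All correlations tend to zero, and every admissible grid is fine. By Theorem 4, CV has error of order $\sqrt{s/n}$ in a single coordinate. This is the order of the entire $\ell_2$-error of least squares.

*Ten-fold Cross-Validation.* Take $K=10$, $p=n$, $\rho=1/4$, a strong hub, and a fine grid. For $s\asymp n^{2/5}$, the CV error in the hub is $n^{-1/6+o(1)}$. By Proposition 3, the Lasso with a suitable $\lambda\asymp u\sqrt\ell$ has $\ell_2$-error at most $n^{-3/10+o(1)}$, so CV also loses polynomially in $\ell_2$. For $s\asymp n^b$ with $0.55<b<1$, the CV error diverges. These designs violate the eigenvalue conditions of Chetverikov et al. (2021).

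*A dominant predictor.* Take $\rho=1/4$, $s\asymp n^{1-b}$, and $p\asymp n^{1+b}$ for a small $b>0$. Let $\beta_1^*=n^{1/4}$, and let the other non-zero coefficients equal $u\ell^4$. The correlation of the hub with the response tends to one, while that of every other predictor is at most $1/4$. Theorem 5 with $\theta=1/8$ shows that CV omits the hub. On the same grid, Proposition 3 provides a parameter that recovers $S$ exactly.

## 4. Conclusions

The sup-norm guarantee of CLW requires tuning for that loss. CV does not share it, and no scheme can in general combine it with constant-factor optimality for prediction. Our results are asymptotic and concern Gaussian data, deterministic grids, and a fixed number of folds. We have not optimized the logarithmic factors.

## Appendix A. Auxiliary Results

### A.1 Conventions

We write $\omega$ for any quantity bounded in absolute value by a deterministic sequence that is $o(\ell^{-c})$ for every $c$. Thus $\tilde O(s^{-1/2})=\omega$ and $\tilde O(\sqrt{s/n})=\omega$.

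A *sample* is the full sample or one of the $K$ training samples. In statements about one sample, $n$, $u$, $\xi$, and $\widehat\Sigma$ refer to that sample; this changes $n$ by a factor of at most two. Estimates needed at every grid point fail with probability $O(p^{-3})$ each, so they hold simultaneously over grid points and samples.

Set $\mu:=\lambda/2$, $\|\Delta\|_n^2:=\Delta^\top\widehat\Sigma\Delta$, and $D(\Delta):=\|\beta^*+\Delta\|_1-\|\beta^*\|_1$. Then $\Delta_\lambda$ minimizes
$$Q_\mu(\Delta):=\tfrac12\|\Delta\|_n^2-\xi^\top\Delta+\mu D(\Delta).$$

Almost surely, the minimizer is unique and its active columns are linearly independent (Tibshirani, 2013). Indeed, all minimizers share one residual, and the signed columns with score $\mu$ lie on one affine hyperplane. By general position, there are at most $n$ such columns, and they are independent. The same argument applies if some terms $|\beta_j|$ are replaced by $\beta_j$. In each of these problems, the penalty at the minimizer is non-increasing in $\mu$, by comparison of two minimizers.

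With high probability, the entries of $\widehat\Sigma-\Sigma$ are $O(u\sqrt\ell)$, and a deterministic grid point $2\mu_0\asymp u\sqrt\ell$ satisfies $\|\xi\|_\infty\le\mu_0/4$ in all samples. Moreover, for all $\Delta$,
$$\big|\|\Delta\|_n-\|\Delta\|_\Sigma\big|\lesssim u\sqrt{\ell\|\Delta\|_0}\,\|\Delta\|_\Sigma, \tag{1}$$
$$\|\Delta\|_\Sigma\le4\|\Delta\|_n+36\,u\sqrt\ell\,\|\Delta\|_1 . \tag{2}$$
For (1), take a union bound over supports and use that the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Inequality (2) is Theorem 1 of Raskutti et al. (2010) and fails with probability at most $Ce^{-cn}$.

For the rest of this appendix, assume (Compatibility). It implies $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_\Sigma/\phi+\|\Delta_{S^c}\|_1/3$ for all $\Delta$. Together with (2), this gives
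$$D(\Delta)\ge\tfrac12\|\Delta\|_1-C\sqrt s\|\Delta\|_\Sigma\ge\tfrac13\|\Delta\|_1-C\sqrt s\|\Delta\|_n . \tag{3}$$
For $\mu\ge\mu_0$, the inequality $Q_\mu(\Delta_\lambda)\le0$ now yields
$$\tfrac12\|\Delta_\lambda\|_n^2+\tfrac{\mu}{12}\|\Delta_\lambda\|_1\le C\mu\sqrt s\|\Delta_\lambda\|_n .$$
Using (2) again, we obtain
$$\|\Delta_\lambda\|_1\lesssim\sqrt s\|\Delta_\lambda\|_n,\qquad \|\Delta_\lambda\|_\Sigma\lesssim\|\Delta_\lambda\|_n\lesssim\mu\sqrt s\qquad(\mu\ge\mu_0). \tag{4}$$

### A.2 Small Prediction Loss Forces Sparsity

Chetverikov et al. (2021) prove a bound of the following type in expectation, using the degrees-of-freedom formula of Zou et al. (2007). We obtain a high-probability version by a Gaussian change of variables.

**Lemma 9.** *With high probability, in every sample and for every $\lambda\in\Lambda$, the error $\Delta=\Delta_\lambda$ satisfies*
$$\|\Delta\|_0\lesssim s+n\ell\|\Delta\|_\Sigma^2,\qquad \|\Delta\|_1\lesssim\sqrt s\|\Delta\|_\Sigma+\sqrt{n\ell}\,\|\Delta\|_\Sigma^2 .$$
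*For given deterministic $\mu,D_0>0$, the same holds for the minimizer of $Q_\mu$ subject to $D\le D_0$.*

*Proof.* By Lagrange duality, the constrained minimizer is a Lasso solution at some parameter $\mu'\ge\mu$. It is therefore unique and has independent active columns.

Fix $X$, and let $f(\varepsilon):=X\Delta$ and $\beta:=\beta^*+\Delta$. Up to translations, $f$ is a proximal map. It is thus Lipschitz and the gradient of a convex function, and its Jacobian is positive semidefinite almost everywhere.

Let $h$ be small, supported on the support of $\beta$, and orthogonal to $\operatorname{sign}(\beta)$. Replacing $\varepsilon$ by $\varepsilon+Xh$ changes the solution to $\beta+h$, since the residual, the signs, and the $\ell_1$-norm are preserved. Hence $\nabla f$ has eigenvalue one with multiplicity at least $\|\beta\|_0-1$.

The map $\varepsilon\mapsto\varepsilon+f(\varepsilon)$ is injective and Lipschitz, so a change of variables gives
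$$\mathbb E\Big[\det(I+\nabla f)\,e^{-\varepsilon^\top f-\|f\|_2^2/2}\,\Big|\,X\Big]\le1 .$$
By Markov's inequality, except with probability $p^{-3}$,
$$(\|\beta\|_0-1)\log2\le n\xi^\top\Delta+n\|\Delta\|_n^2/2+3\ell .$$
Let $k:=|S\cup\operatorname{supp}\beta|\le2n$. Compatibility gives $\|\Delta\|_1\lesssim\sqrt k\|\Delta\|_\Sigma$, and (1) gives $\|\Delta\|_n^2\lesssim\ell\|\Delta\|_\Sigma^2$. Therefore
$$k\lesssim s+\sqrt{n\ell k}\,\|\Delta\|_\Sigma+n\ell\|\Delta\|_\Sigma^2 .$$
Solving for $k$ proves both claims. ∎

### A.3 The Training Fits Selected by Cross-Validation

Let $\Delta^{(k)}_\lambda$ be the error on the $k$th training sample, and set $\bar r(\lambda):=K^{-1}\sum_k\|\Delta_\lambda^{(k)}\|_\Sigma^2$.

**Lemma 10.** *With high probability,*
$$\bar r(\lambda_{\rm CV})\le(1+\omega)\min_\Lambda\bar r+\omega u^2s .$$
*Consequently, at $\lambda_{\rm CV}$ and for every $k$,*
$$\|\Delta^{(k)}\|_\Sigma^2\lesssim u^2s\ell,\qquad\|\Delta^{(k)}\|_0\lesssim s\ell^2,\qquad\|\Delta^{(k)}\|_1\lesssim us\ell^{3/2}.$$

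*Proof.* Condition on a training sample, and let $r:=\|\Delta^{(k)}_\lambda\|_\Sigma^2$. On the held-out fold, $X\Delta_\lambda^{(k)}$ has independent $N(0,r)$ entries and is independent of the noise. The mean squared validation error minus the mean squared noise is therefore
$$r+O\big(u\sqrt\ell\,r+u\sqrt{\ell r}\big)=(1+\omega)r+\omega u^2s .$$
Here we used $u\sqrt{\ell r}\le\sqrt{\ell/s}\,(r+u^2s)$. Averaging over folds proves the first claim. The others follow from (4) at $\mu_0$ and Lemma 9. ∎

## Appendix B. Proof of Theorem 4

In the hub model, we use the coordinates
$$v:=\Delta_S+a\,\mathbf 1^\top\Delta_{S^c},\qquad y:=\tau\Delta_{S^c}.$$
Then $X\Delta=X_Sv+Zy$ and $\|\Delta\|_\Sigma^2=\|v\|_2^2+\|y\|_2^2$. Since $\tau^2\ge15/16$, every $J\supseteq S$ satisfies
$$\|\Delta_J\|_1\le\|v\|_1+\tfrac54\|\Delta_{J\setminus S}\|_1+\tfrac14\|\Delta_{J^c}\|_1\le\tfrac43\sqrt{|J|}\|\Delta\|_\Sigma+\tfrac14\|\Delta_{J^c}\|_1 .$$
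Thus (Compatibility) holds with $\phi=3/16$. Also, $\|\widehat\Sigma_{SS}-I\|_{\rm op}=\omega$ with high probability.

Set $\alpha:=3/(4\tau)$ and $\alpha':=5/(4\tau)$, so that $\alpha^2\le3/5$. For a standard normal variable $g$, let $H_0(x):=\mathbb P(g>x)$ and $H_k(x):=\mathbb E(g-x)_+^k$ for $k\ge1$. For $x,x'\ge0$,
$$H_k(x)\asymp\frac{e^{-x^2/2}}{(1+x)^{k+1}},\qquad H_1(x+x')\le e^{-x'^2/2}H_1(x).$$
Define
$$F(t):=mH_1(\alpha t),\qquad M(t):=F(t)-mH_1(\alpha't),$$
$$R(t):=s(1+t^2)+mH_2(\alpha t)+mH_2(\alpha't).$$
Note that $M(t)\asymp F(t)$ when $t\gtrsim1$.

In each sample, we write $\mu=tu$. Let $t_-$ be the smallest $t\ge0$ with $F(t)\le s\ell^3$; then $t_-\lesssim\sqrt\ell$. The *window* is the set of positive $t$ in $[t_-,\ell]$.

### B.1 A Linearized Problem

**Lemma 11.** *Fix a sample and a deterministic $t$ in the window. Replace $D$ in $Q_\mu$ by $\bar D(\Delta):=\mathbf 1^\top\Delta_S+\|\Delta_{S^c}\|_1$. Except with probability $O(p^{-3})$, the resulting problem has a minimizer $\bar\Delta$, and*

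(a) $\|\bar\Delta\|_\Sigma^2=u^2(R(t)+\omega s)$;

(b) $\bar\Delta_1=-(\rho u/\tau)\big(M(t)+O(F(t)/\ell)\big)+\tilde O(u)$;

(c) $|\bar\Delta_j|\lesssim u\ell^3$ *for* $2\le j\le s$;

(d) $\bar D(\bar\Delta)\ge u(\alpha F(t)-st-\omega s)$.

*Proof.* We have $\bar D=\mathbf 1^\top v+\pi(y)$, where $\pi(y):=\sum_j(\alpha y_j^++\alpha'y_j^-)$.

**Eliminating $v$.** Let $\Pi$ project onto the orthogonal complement of the columns of $X_S$. Set
$$d:=X_S\widehat\Sigma_{SS}^{-1}\mathbf 1,\qquad r:=\Pi\varepsilon+\mu d .$$
Since $X_S^\top d/n=\mathbf 1$, completing the square shows that the optimal $v$ is
$$v=\widehat\Sigma_{SS}^{-1}\big(\xi_S-\mu\mathbf 1-X_S^\top Zy/n\big), \tag{5}$$
and that $y$ minimizes
$$\Phi(y):=\|\Pi Zy\|_2^2/(2n)-r^\top Zy/n+\mu\pi(y).$$
We have $\|d\|_2^2\asymp ns$ and $\|r\|_2=(1+\omega)\sqrt n$. Condition on $(X_S,\varepsilon)$. With $e:=r/\|r\|_2$, the vector $g:=Z^\top e$ is standard normal.

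**An approximate minimizer.** Define
$$\tilde y_j:=u(g_j-\alpha t)_+-u(-g_j-\alpha't)_+,\qquad J:=\{j:|g_j|>\alpha t-1/\ell\}.$$
Then $ug-\tilde y\in\mu\,\partial\pi(\tilde y)$. The vector $\tilde y$ is supported in $J$ and has entries $O(u\sqrt\ell)$. Because $t\le\ell$, we have $\mathbb E|J|\lesssim mH_0(\alpha t)\lesssim\ell F(t)$. Bernstein's inequality gives
$$|J|=\tilde O(F(t)+1)=\tilde O(s).$$

We claim that
$$w:=(\|r\|_2/n-u)g-(Z^\top\Pi Z/n-I)\tilde y$$
satisfies $\|w\|_\infty=\omega u$. This is clear for the first term. For the second, let $g^\circ$ be a new standard normal vector, and set $Z^\circ:=Z+e(g^\circ-g)^\top$. This matrix is standard Gaussian and independent of $g$, hence of $\tilde y$. The entries of $Z^\top\Pi Z-Z^{\circ\top}\Pi Z^\circ$ are $O(\ell)$. Applying Bernstein's inequality to $Z^\circ$, we obtain
$$\|(Z^\top\Pi Z/n-I)\tilde y\|_\infty\lesssim\frac\ell n\|\tilde y\|_1+\frac sn\|\tilde y\|_\infty+u\sqrt\ell\,\|\tilde y\|_2=\omega u .$$

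Outside $J$, the subgradient has slack at least $u/\ell$. Hence, for every $h$,
$$\Phi(\tilde y+h)-\Phi(\tilde y)\ge\frac{\|\Pi Zh\|_2^2}{2n}-w^\top h+\frac u\ell\|h_{J^c}\|_1 .$$
If the left side is non-positive, then
$$\|h\|_1\le2\sqrt{|J|}\|h\|_2\qquad\text{and}\qquad\|\Pi Zh\|_2^2/n\le\omega u\|h\|_1 .$$
In a basis of the range of $\Pi$, the matrix $\Pi Z$ is standard Gaussian with $n-s$ rows. Thus (2) gives $\|h\|_2^2\lesssim\|\Pi Zh\|_2^2/n$. The sublevel set is therefore bounded, so a minimizer $y$ exists, and
$$\|y-\tilde y\|_2=\omega u\sqrt s,\qquad\|y-\tilde y\|_1=\omega u(F(t)+1). \tag{6}$$

The sums $\sum\tilde y_j^+/u$, $\sum\tilde y_j^-/u$, and $\sum\tilde y_j^2/u^2$ have independent terms. Their means are $F(t)$, $mH_1(\alpha't)$, and $mH_2(\alpha t)+mH_2(\alpha't)$, and their variances are $O(F(t))$. We truncate at $|g_j|\le C\sqrt\ell$ and apply Bernstein's inequality. Each sum then differs from its mean by
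$$\tilde O\big(\sqrt{F(t)+1}\big). \tag{7}$$
This is both $\omega s$ and at most $F(t)/\ell+\tilde O(1)$. In particular, $\|y\|_1\lesssim us\ell^3$ and $\|y\|_2=\tilde O(u\sqrt s)$.

**Recovering $v$.** Let $b:=\widehat\Sigma_{SS}^{-1}\xi_S$, and let $P$ be the projection $I-\Pi-dd^\top/\|d\|_2^2$. Then (5) reads
$$v=b-\Big(\mu+\frac{d^\top Zy}{\|d\|_2^2}\Big)\widehat\Sigma_{SS}^{-1}\mathbf 1-\widehat\Sigma_{SS}^{-1}X_S^\top PZy/n .$$
The minimizer $y$ depends on $Z$ only through $\Pi Z$ and $d^\top Z$, so it is conditionally independent of $PZ$. Given $y$, the last term is centered Gaussian with covariance at most $\|y\|_2^2\widehat\Sigma_{SS}^{-1}/n$. Its entries are therefore $\omega u$. Next,
$$|d^\top Zy|/\|d\|_2^2\lesssim\sqrt\ell\,\|y\|_1/\|d\|_2=\omega u .$$

The vector $\widehat\Sigma_{SS}^{-1}\mathbf 1-\mathbf 1$ has norm $\omega\sqrt s$, and its law is invariant under rotations fixing $\mathbf 1$. By concentration on the sphere, its entries are $\omega$; this argument is due to Wainwright (2009). Altogether,
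$$\|v-b+\mu\mathbf 1\|_\infty=\omega u .$$
Given $X_S$, we have $b\sim N(0,u^2\widehat\Sigma_{SS}^{-1})$. It follows that
$$\|v\|_\infty\lesssim u\ell,\qquad\mathbf 1^\top v=u(-st+\omega s),\qquad\|v\|_2^2=u^2s(1+t^2+\omega). \tag{8}$$
Since $\bar\Delta_S=v-a\mathbf 1^\top y/\tau$ and $a_j\lesssim1/s$ for $j\ge2$, the four claims follow from (6)–(8). ∎

### B.2 Returning to the Lasso

**Lemma 12.** *With high probability, the following hold in every sample and for every $\lambda=2tu\in\Lambda$.*

(i) *If the hub is strong and $t$ is in the window, then $\Delta_\lambda=\bar\Delta$.*

(ii) *If $t\le\ell$, $\|\Delta_\lambda\|_1\lesssim us\ell^{5/2}$, and $(\widehat\beta_\lambda)_1>0$, then $t$ is in the window and $\Delta_\lambda=\bar\Delta$. This part is valid for any real $\beta_1^*$.*

(iii) *If $\|\Delta_\lambda\|_\Sigma^2\lesssim u^2s\ell$, then $t^2\lesssim1+n\|\Delta_\lambda\|_\Sigma^2/s$. If the hub is also strong, then $t$ is in the window and $\Delta_\lambda=\bar\Delta$.*

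*Proof.* We apply Lemma 11 at all grid points in the window, and at $t_-$ if $t_->0$.

(i) By (b) and (c), the vector $\beta^*+\bar\Delta$ is positive on $S$. It therefore satisfies the optimality conditions of the Lasso.

(ii) Consider the penalty
$$D_1(\Delta):=\Delta_1+\sum_{j\ge2}\big(|\beta_j^*+\Delta_j|-|\beta_j^*|\big).$$
By (c) and Assumption 1, $\bar\Delta$ solves the problem with this penalty, and $D_1(\bar\Delta)=\bar D(\bar\Delta)$. If $(\widehat\beta_\lambda)_1>0$, then $\Delta_\lambda$ solves it as well, at its own $t$. For $t\ge t_-$, uniqueness gives $\Delta_\lambda=\bar\Delta$. If $t<t_-$, then $F(t_-)=s\ell^3$. Monotonicity of the penalty and (d) at $t_-$ give
$$\|\Delta_\lambda\|_1\ge D_1(\Delta_\lambda)\gtrsim us\ell^3,$$
a contradiction.

(iii) Lemma 9 and (1) give $\|\Delta_\lambda\|_1\lesssim us\ell^{3/2}$ and $\|\Delta_\lambda\|_n\lesssim\|\Delta_\lambda\|_\Sigma$. By Assumption 1, at least half of $S$ is then active. The optimality conditions yield
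$$\mu\sqrt{s/2}\le\|\xi_S\|_2+\|X_S^\top X\Delta_\lambda/n\|_2\lesssim u\sqrt s+\|\Delta_\lambda\|_\Sigma ,$$
which is the first claim. For a strong hub, the $\ell_1$-bound forces $(\widehat\beta_\lambda)_1>0$, so (ii) applies. ∎

### B.3 Locating the Cross-Validated Parameter

The function $R$ is strictly convex, and its minimizer $t_*$ satisfies
$$st_*=m\big(\alpha H_1(\alpha t_*)+\alpha'H_1(\alpha't_*)\big)\asymp F(t_*).$$
Since $m\ge s$, this forces $t_*\gtrsim1$. Hence $e^{-\alpha^2t_*^2/2}\asymp st_*^3/p$ and $t_*\asymp\sqrt L$. This is the usual critical scale for prediction (Bellec, 2018).

Let $\kappa:=1+1/L$, $\mathcal I:=[t_*/\kappa^2,\kappa^2t_*]$, and $q:=sL^{3/2}/p$. On $\mathcal I$, we have $t^2=t_*^2+O(1)$, and so
$$e^{-\alpha^2t^2/2}\asymp q,\qquad F(t)\asymp s\sqrt L,\qquad R''(t)\gtrsim mH_0(\alpha t)\asymp sL .$$
In particular, $\mathcal I$ lies in the window.

Now measure $t$ on the scale of the training samples. A fine grid has points in both $[t_*/\kappa,t_*]$ and $[t_*,\kappa t_*]$. By convexity, $R$ at any point outside $\mathcal I$ exceeds its value at one of these grid points by at least a constant times $sL(t_*/L)^2\asymp s$.

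By Lemmas 10 and 12(iii), the value $\hat t$ selected by CV lies in the window. By Lemmas 10, 11(a), and 12(i), it minimizes $R$ over the grid points in the window, up to an error $\omega s$. Hence $\hat t\in\mathcal I$.

On the full sample, the same $\lambda$ corresponds to $t=\hat t\sqrt{K/(K-1)}$. This value is also in the window, and
$$M(t)\asymp F(t)\asymp\frac pL\,q^{K/(K-1)}=s\sqrt L\,q^{1/(K-1)} .$$
Lemmas 11(b) and 12(i) complete the proof. ∎

## Appendix C. Remaining Proofs for Section 2

### C.1 Proof of Proposition 3

We use the primal-dual witness method (Wainwright, 2009). Let $\Delta^\circ$ be the error of the Lasso restricted to $S$. For $j\in S$, let $\Delta^{[j]}$ solve the same problem with $\Delta_j$ fixed at zero. On $\mathcal T_\lambda$, we have $\|\xi\|_\infty\le\mu/2$, so the optimality conditions bound the $\ell_2$-norms of these vectors by $C\mu\sqrt s$.

The vector $X\Delta^{[j]}$ is independent of $X_j$, and $X\Delta^\circ$ is independent of $Z$. With high probability, whenever $\mathcal T_\lambda$ holds at a grid point,
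$$X_j^\top X\Delta^{[j]}/n=o(\mu)\ \ (j\in S),\qquad Z_j^\top X\Delta^\circ/n=o(\mu)\ \ (j\notin S). \tag{9}$$
If $s^2\ell=o(n)$, then (9) holds for all $\lambda$ and all noise vectors satisfying $\mathcal T_\lambda$. In that case the relevant sample correlations are $O(u\sqrt\ell)$, and the vectors have $\ell_1$-norm $O(s\mu)$.

Fix $j\in S$. Omit the $j$th penalty term from the restricted objective, and let $\psi(x)$ be its minimum subject to $\Delta_j=x$. Then $\psi$ is strongly convex with modulus $1-o(1)$, and $\psi(x)-\widehat\Sigma_{jj}x^2/2$ is concave. Thus $\psi$ is differentiable, and
$$\psi'(x)=\psi'(0)+(1+o(1))x .$$
By (9), $\psi'(0)=-\xi_j+o(\mu)$. Since $|\psi'(\Delta_j^\circ)|\le\mu$, we obtain
$$|\Delta_j^\circ-\xi_j|\le(1+o(1))\mu . \tag{10}$$

For $j\notin S$, the score satisfies
$$\big|\xi_j-a^\top\widehat\Sigma_{SS}\Delta_S^\circ-\tau Z_j^\top X\Delta^\circ/n\big|\le\frac\mu2+\frac14\cdot\frac{3\mu}2+o(\mu)<\mu .$$
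Hence $\Delta_\lambda=\Delta^\circ$, and (10) proves the first claim.

For grid points $\lambda',\lambda''\ge2\mu_0$, inequality (10) also gives
$$\|\widehat\beta_{\lambda'}-\widehat\beta_{\lambda''}\|_\infty\le(1/2+o(1))(\lambda'+\lambda'').$$
So AV$_\infty$ selects a parameter at most $2\mu_0$. As in CLW, its defining inequality then gives
$$\|\widehat\beta_{\rm AV}-\beta^*\|_\infty\le4\bar C\mu_0+\|\Delta_{2\mu_0}\|_\infty\lesssim u\sqrt\ell .\qquad∎$$

### C.2 Proof of Theorem 8

As in Chetverikov et al. (2021), we transfer bounds from the training fits to the final fit. Write $\hat\mu:=\lambda_{\rm CV}/2$ and $\Delta:=\widehat\beta_{\rm CV}-\beta^*$.

**The $\ell_1$-error when $\hat\mu\le\mu_0$.** The function $G(\mu):=-\min Q_\mu$ is convex, and $\|\Delta_{2\mu}\|_n^2\le2G(\mu)$. The full-sample objective is the average of the training objectives. Lemma 10 therefore gives
$$G(\hat\mu)\le2\mu_0\max_k\|\Delta^{(k)}\|_1\lesssim u^2s\ell^2 .$$
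By (4), the same bound holds for $G(\mu_0)$. Convexity yields
$$\|\Delta_{2\mu}\|_n\lesssim u\ell\sqrt s\qquad\text{for all }\mu\in[\hat\mu,\mu_0]. \tag{11}$$

Let $D_0:=Aus\ell^{5/2}$ for a large constant $A$. Let $\Delta^\circ$ minimize the objective at the smallest grid point subject to $D\le D_0$.

Suppose that $D(\Delta)>D_0$. Then the constraint is active, so $D(\Delta^\circ)=D_0$. Since $D(\Delta_{2\mu_0})<D_0$, monotonicity shows that $\Delta^\circ$ is a Lasso error at some $\mu\in[\hat\mu,\mu_0]$. By (3) and (11), $\|\Delta^\circ\|_1\lesssim D_0$. Then (2) gives
$$\|\Delta^\circ\|_\Sigma\lesssim u\ell\sqrt s\,(1+A\omega).$$
For large $n$, Lemma 9 implies $D_0\le\|\Delta^\circ\|_1\le Cus\ell^{5/2}$, with $C$ independent of $A$. This is impossible for $A>C$. Hence $D(\Delta)\le D_0$, and (3) and (11) give the claimed bound.

**The $\ell_1$-error when $\hat\mu>\mu_0$.** Let primes refer to the first training sample, and set $h:=\Delta-\Delta'$. Monotonicity of the subdifferential and $0\preceq\widehat\Sigma'\preceq2\widehat\Sigma$ give
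$$\|h\|_n^2\le h^\top(\xi-\xi')+h^\top(\widehat\Sigma'-\widehat\Sigma)\Delta'\le\mu_0\|h\|_1+\|h\|_n\|\Delta'\|_n .$$
By Lemma 10 and (1), $\|\Delta'\|_n\lesssim u\sqrt{s\ell}$. By Lemma 10 and (4), $\|h\|_1\lesssim\sqrt s\|h\|_n+us\ell^{3/2}$. It follows that $\|h\|_n\lesssim u\ell\sqrt s$, and (4) gives $\|\Delta\|_1\lesssim us\ell$.

**The sup-norm error.** In each row of $\widehat\Sigma$, all off-diagonal entries beyond the largest $\tilde s$ are at most $\nu/\tilde s$ in absolute value. Therefore
$$(1-\nu-o(1))\|\Delta\|_\infty\le\|\widehat\Sigma\Delta\|_\infty+\|\Delta\|_1/\tilde s\le\hat\mu+\mu_0+\|\Delta\|_1/\tilde s .$$
It remains to bound $\hat\mu$. By the $\ell_1$-bound and Assumption 1, at least half of $S$ is active. Each active $j$ satisfies $\hat\mu\le\mu_0+|(\widehat\Sigma\Delta)_j|$. Sum over these $j$ and use $\max_k\sum_{j\in S}|\widehat\Sigma_{jk}|\lesssim1+s/\tilde s$ to obtain
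$$\hat\mu\lesssim\mu_0+(1+s/\tilde s)\|\Delta\|_1/s .$$
The last two displays prove the theorem. ∎

### C.3 Proof of Theorem 5

**A good parameter for prediction.** In a training sample, let $\gamma:=(v,y)$ and $\zeta:=(X_S,Z)^\top\varepsilon/n$, so that $\xi^\top\Delta=\zeta^\top\gamma$. Choose a grid point with $8u\sqrt L\le\mu\le16u\sqrt L$.

Given $\varepsilon$, the entries of $\zeta$ are centered Gaussian, and their variance is at most $2u^2$ with high probability. The sum $\sum_j(|\zeta_j|-\mu/4)_+^2$ then has conditional mean $O(u^2pe^{-L})=O(u^2s)$. Since $L\to\infty$, it is at most $s\mu^2$ with high probability. Hence
$$\xi^\top\Delta\le\mu\|\gamma\|_1/4+\mu\sqrt s\|\gamma\|_2 .$$
On the other hand,
$$D(\Delta)\ge\tfrac34\|y\|_1-\|v\|_1\ge\tfrac34\|\gamma\|_1-2\sqrt s\|\gamma\|_2 .$$
The Lasso error therefore satisfies
$$\|\Delta\|_n^2+\mu\|\gamma\|_1\le6\mu\sqrt s\|\Delta\|_\Sigma .$$
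Since $\|\Delta\|_1\lesssim\|\gamma\|_1$, inequality (2) gives $\|\Delta\|_\Sigma^2\lesssim u^2sL$.

**The final fit.** By Lemmas 10 and 12(iii), the full-sample value of $t$ at $\lambda_{\rm CV}$ satisfies $t^2\le C_1L$, where $C_1$ depends only on $K$. Since $L\le c\log s$, a sufficiently small $c$ ensures
$$F(t)\gtrsim pe^{-C_1L}/\ell\ge s^{1-\theta/2}.$$
Moreover, $t_-\ge1$ because $p\ge s\ell^4$. Theorem 8 gives $\|\Delta\|_1\lesssim us\ell^{5/2}$ for $\Delta:=\widehat\beta_{\rm CV}-\beta^*$.

Suppose that $(\widehat\beta_{\rm CV})_1>0$. Lemmas 12(ii) and 11(b) then give $-\Delta_1\gtrsim us^{1-\theta/2}$. This eventually exceeds $\beta_1^*$, a contradiction.

Suppose instead that $(\widehat\beta_{\rm CV})_1<0$. Reverse the signs of column $1$, of all columns outside $S$, and of the corresponding coefficients. For $\rho=1/4$, this preserves the law of the design. Lemmas 12(ii) and 11(b), applied to the reflected design, give $\Delta_1>0$. This contradicts $(\widehat\beta_{\rm CV})_1<0<\beta_1^*$. ∎

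### C.4 Proof of Theorem 6

The grid has a point with $t\in[t_*,2t_*]$. This point lies in the window and satisfies $R(t)\lesssim sL$. Lemmas 11(a) and 12(i) give $\min_\Lambda\mathcal P\lesssim L$.

The stated inequality is trivial if $\mathcal P(\lambda)\ge4\ell$. Otherwise, Lemma 12(iii) gives $\Delta_\lambda=\bar\Delta$ and $t\ge t_-\ge1$. Lemma 11(a) gives $t^2\le\mathcal P(\lambda)$. Since $\alpha^2/2\le0.3$, Lemma 11(b) yields
$$\sqrt n\,\|\Delta_\lambda\|_\infty+\tilde O(1)\gtrsim\rho F(t)\gtrsim\rho\,p\,e^{-0.3\,\mathcal P(\lambda)}/\ell .$$
The claim follows. ∎

## References

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

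D. Chetverikov, Z. Liao, and V. Chernozhukov. On cross-validated Lasso in high dimensions. *Ann. Statist.*, 49, 2021.

M. Chichignoud, J. Lederer, and M. J. Wainwright. A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *J. Mach. Learn. Res.*, 17, 2016.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

C. Leng, Y. Lin, and G. Wahba. A note on the lasso and related procedures in model selection. *Statist. Sinica*, 16, 2006.

Z. Lyu, W. M. Tai, M. Kolar, and B. Aragam. Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047, 2024.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 34, 2006.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11, 2010.

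R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, 58, 1996.

R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 7, 2013.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2009.

S. Wang, H. Weng, and A. Maleki. Which bridge estimator is the best for variable selection? *Ann. Statist.*, 48, 2020.

Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika*, 92, 2005.

P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 7, 2006.

L. Zhu and J. Jiang. A sharp boundary for cross-validated lasso penalties. arXiv:2612.48699, 2026.

H. Zou, T. Hastie, and R. Tibshirani. On the "degrees of freedom" of the lasso. *Ann. Statist.*, 35, 2007.
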